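\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{\bf A Degree-Free Coverage Bound for Adjusted Jackknife Empirical Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent Abstract: Wilks' theorem for the adjusted jackknife empirical likelihood (AJEL) assumes a non-degenerate U-statistic. We bound the coverage that can be lost without this assumption. Fix the distributions and a real kernel with finite positive variance, of any degree and in any number of samples, and let the sample sizes tend to infinity at arbitrary rates. For every adjustment level $0\le a_n\le n$, each tail error of the AJEL confidence set with critical value $z^2$ is asymptotically at most $1/(z\sqrt{2\pi})$. When $a_n=o_p(n)$, an example shows that this is sharp as $z\to\infty$, including the constant, and the worst tail error at the nominal level 2.5\% lies between 18.9\% and 20.4\%. With the usual 95\% critical value, $a_n=0.226n$ gives asymptotically valid coverage for every such kernel, while no $a_n\le0.22n$ does. The main tool is a sharp inequality between a Wiener chaos and its gradient that depends on neither the order nor the dimension.\\

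\section{Introduction}
Empirical likelihood (EL), due to Owen (1988, 2001), gives confidence sets with a chi-square calibration and needs no parametric model. Jing et al. (2009) made it practical for U-statistics by applying it to jackknife pseudo-values. This is the jackknife empirical likelihood (JEL). Chen and Ning (2016) appended to the pseudo-values the artificial observation of Chen et al. (2008), whose size is set by an adjustment level $a_n$. They obtained Wilks' theorem for the resulting adjusted jackknife empirical likelihood (AJEL), and their simulations with $a_n=(\ln n)/2$ showed higher coverage than that of JEL.

These theorems for U-statistics require non-degeneracy. That condition depends on the unknown distribution, and it can fail even for the sample variance. A degenerate U-statistic converges, after scaling, to a Wiener chaos (Rubin and Vitale, 1980; Dynkin and Mandelbaum, 1983). The jackknife then overestimates its variance on average (Efron and Stein, 1981; see Le Minh, 2026, for exchangeable arrays). Matsushita and Otsu (2021) showed that JEL loses its chi-square limit in several settings where the quadratic term is not negligible, and they proposed a modified statistic. An upward bias of the variance estimator, however, does not guarantee coverage.

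Under degeneracy the signed root of the JEL statistic behaves like $f(G)/|\nabla f(G)|$, where $G$ is a normal vector and $f$ is a polynomial. The closest earlier work on such ratios concerns Wald tests of singular hypotheses, where $f$ is homogeneous. For quadratic forms in $d$ variables, Drton and Xiao (2016) bounded the squared ratio stochastically by $\chi_d^2/4$. Their bound is attained, so no bound free of the dimension holds in that setting. Pillai and Meng (2016) found the law of the ratio for monomials. For a chaos of order $r\ge2$, the anti-concentration inequality of Carbery and Wright (2001) gives a tail bound of order about $z^{-1/(r-1)}$, which deteriorates as $r$ grows. We know of no earlier bound that is free of both the order and the dimension.

In this paper we prove such a bound, with the best constant for each tail. It yields a lower bound on the limiting coverage of JEL and AJEL for every fixed kernel with finite positive variance. The proof combines the eigenvalue equation of a chaos with an idea of Kane (2011), who bounded Gaussian surface areas by counting the zeros of a polynomial along a random ellipse. Each ingredient involves one factor of the order, and the two factors cancel. Section 2 states the results. Section 3 gives the extremal example and numerical values of the bounds. Section 4 discusses what remains open, and the proofs are in the Appendix.

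\section{Coverage of the AJEL under Degeneracy}
Take $k\ge1$ independent random samples of sizes $n_1,\ldots,n_k$ from $F_1,\ldots,F_k$. Put $n=\sum_j n_j$ and denote the pooled observations by $Z_1,\ldots,Z_n$. Let $h$ be a real kernel with $m_j$ arguments from the $j$th sample, symmetric within each sample. Let $U_n$ be its U-statistic and let $\theta_0=\E h$. The pseudo-values are
\[
\widehat V_i=nU_n-(n-1)U^{(-i)},\qquad i=1,\ldots,n,
\]
where $U^{(-i)}$ is the U-statistic of the observations other than $Z_i$. Their average is $U_n$. For a level $a_n\ge0$, which may depend on the data, set
\[
g_i(\theta)=\widehat V_i-\theta\quad(i\le n),\qquad g_{n+1}(\theta)=-a_n(U_n-\theta).
\]
The AJEL statistic is
\[
W_n(\theta)=-2\sup\left\{\sum_{i=1}^{n+1}\ln\{(n+1)p_i\}:\ p_i>0,\ \sum_{i=1}^{n+1}p_i=1,\ \sum_{i=1}^{n+1}p_ig_i(\theta)=0\right\}.
\]
The choice $a_n=0$ gives JEL. Chen and Ning (2016) display the extra point without centering at $\theta$, but their proof uses the centered form above, which we follow.

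Write $W_n=W_n(\theta_0)$. The confidence set $\{\theta:W_n(\theta)\le z^2\}$ has the two tail errors
\[
e_n^+(z)=P(W_n>z^2,\ U_n>\theta_0),\qquad e_n^-(z)=P(W_n>z^2,\ U_n<\theta_0),
\]
and its coverage is $1-e_n^+(z)-e_n^-(z)$. We work under one condition.

\medskip
\noindent{\bf(C)} The kernel $h$ and the distributions $F_1,\ldots,F_k$ are fixed, $0<\operatorname{var}(h)<\infty$, and $\min_jn_j\to\infty$.
\medskip

\noindent Nothing is assumed about the first Hoeffding projections or about the ratios of the sample sizes. Let $\Phi$ be the standard normal distribution function and let $\bar\Phi=1-\Phi$.

\begin{theorem}\label{main}
(a) Assume (C) and $0\le a_n\le n$. For every $z>0$,
\[
\limsup e_n^{\pm}(z)\le\frac1{z\sqrt{2\pi}},\qquad\text{and hence}\qquad
\liminf P(W_n\le z^2)\ge1-\frac{2}{z\sqrt{2\pi}}.
\]
(b) For the bounded one-sample kernel of degree two and the distribution in Example \ref{coin} below, every $a_n=o_p(n)$ and every $z>0$,
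\[
\lim e_n^+(z)=2\Phi\left(\sqrt{z^2+1}-z\right)-1 .
\]
As $z\to\infty$ this equals $(z\sqrt{2\pi})^{-1}\{1-\tfrac7{24}z^{-2}+O(z^{-4})\}$. Thus the constant in the bound for each tail cannot be reduced.
\end{theorem}

So, for large $z$, a kernel of degree two is already as bad for one tail as any kernel can be. For the sum of the two tails, Theorem \ref{main} leaves a gap of a factor two as $z\to\infty$. We can close this gap for one-sample kernels of degree two.

\begin{theorem}\label{two}
Assume (C) and $0\le a_n\le n$. Suppose that $k=1$, $m_1=2$ and $\E\{h(Z_1,Z_2)\mid Z_1\}=\theta_0$ almost surely. For every $z>0$,
\[
\limsup P(W_n>z^2)\le B_2(z):=\frac{1+10\bar\Phi(1.175z)}{\sqrt\pi}\,\arctan\frac1{z\sqrt2}.
\]
Here $B_2(z)\sim1/(z\sqrt{2\pi})$ as $z\to\infty$, which matches Theorem \ref{main}(b).
\end{theorem}

We next ask how large the adjustment must be to restore the nominal coverage. For $0\le c<1$ and $t\ne0$, define
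\[
\Psi_c(t)=\max_{s:\,cs<1}\left\{2s-\frac{s^2}{t^2}+2\ln(1-cs)\right\}.
\]
The maximum is attained at a positive $s$, so $\Psi_c(t)$ is strictly increasing in $|t|$. Also $\Psi_0(t)=t^2$.

\begin{theorem}\label{adjust}
(a) Assume (C), and let $a_n/n\to c\in[0,1)$ in probability. If $z>0$ and $\Psi_c(z)\le q$, then $\liminf P(W_n\le q)\ge1-2/(z\sqrt{2\pi})$.

\noindent In (b) and (c), $q=3.8414\ldots$ is the $0.95$ quantile of $\chi_1^2$.

\noindent(b) If $a_n=0.226n$, then $\liminf P(W_n\le q)\ge0.95$ under (C). The set $\{\theta:W_n(\theta)\le q\}$ is bounded whenever $n\ge400$.

\noindent(c) In Example \ref{coin}, $\limsup P(W_n\le q)<0.95$ for every choice of $a_n$ with $0\le a_n\le0.22n$, even one that depends on the data.
\end{theorem}

The boundedness in (b) needs to be checked, because an adjusted likelihood ratio has a finite upper bound and its confidence set can be the whole line (Emerson and Owen, 2009).

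These results rest on a Gaussian inequality. For a multi-index $\alpha$, let $H_\alpha(x)=\prod_lH_{\alpha_l}(x_l)$, where $H_0,H_1,\ldots$ are the monic Hermite polynomials for the standard normal law. Let $G$ be a standard normal vector in $\mathbb R^d$.

\begin{theorem}\label{gauss}
Let $w_1,\ldots,w_d\ge0$ and $\rho\ge1$ be integers, and put $\beta=\min_lw_l/\rho$. Let $f\ne0$ be a finite linear combination of the $H_\alpha$ with $\sum_lw_l\alpha_l=\rho$. For every $z>0$,
\[
P\{f(G)>z|\nabla f(G)|\}\le\frac1{\sqrt{2\pi}}\int_z^\infty\frac{dt}{t^2+\beta}\le\frac1{z\sqrt{2\pi}}.
\]
\end{theorem}

When all the weights equal one, $f(G)$ belongs to the Wiener chaos of order $\rho$. Other weights are needed for unbalanced samples. The polynomial $1-x^2$ shows that the constant is best possible.

\section{Examples and Numerical Values}
In this section $N$, $G_1$ and $G_2$ are independent standard normal variables. By Lemmas \ref{limit} and \ref{lik} in the Appendix, when $a_n=o_p(n)$ the signed root $\sgn(U_n-\theta_0)W_n^{1/2}$ converges in distribution to the variable $T$ given in each example.

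\begin{example}\label{coin}
(Variance of a Fair Coin) Let the observations be Bernoulli with mean $1/2$ and let $h(x,y)=(x-y)^2/2$, so that $U_n$ is the sample variance. With $\psi(x)=2x-1$ we have $h(x,y)=\{1-\psi(x)\psi(y)\}/4$. The limiting polynomial is a positive multiple of $1-x^2$, and $T=(1-N^2)/(2|N|)$. Therefore
\begin{equation}\label{tails}
P(T>z)=2\Phi\left(\sqrt{z^2+1}-z\right)-1,\qquad P(T<-z)=2\bar\Phi\left(\sqrt{z^2+1}+z\right).
\end{equation}
\end{example}

Table \ref{values} compares this example with the bounds. Its entries are evaluated from the formulas, and the bounds are rounded in the safe direction. At the nominal level 95\%, the limiting coverage in the example is 81.0\%. No one-sample kernel of degree two satisfying (C) falls below 78.3\%, and no kernel satisfying (C) falls below 59.2\%.

\begin{table}
\centering
\caption{Limiting tail error and coverage (\%) when $a_n=o_p(n)$}
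\label{values}
\begin{tabular}{llrrr}\\ \hline\hline
 & $z$ & 1.645 & 1.960 & 2.576\\ \hline
Tail error $e_n^+$ & Nominal & 5.0 & 2.5 & 0.5\\
 & Example \ref{coin} & 22.1 & 19.0 & 14.9\\
 & Upper bound, all kernels & 24.3 & 20.4 & 15.5\\ \hline
Coverage & Nominal & 90.0 & 95.0 & 99.0\\
 & Example \ref{coin} & 77.9 & 81.0 & 85.1\\
 & Lower bound, one sample, degree two & 70.9 & 78.3 & 84.6\\
 & Lower bound, all kernels & 51.4 & 59.2 & 69.0\\ \hline
\end{tabular}
\end{table}

\begin{example}\label{unbalanced}
(Unbalanced Samples) Let $h(x_1,x_2;y)=x_1x_2+y$, let both distributions have mean zero and variance one, and let $n_2=n_1^2$. Hoeffding components of orders two and one then have the same size, and
\[
T=\frac{G_1^2-1+G_2}{(4G_1^2+1)^{1/2}}.
\]
The numerator does not lie in a single chaos. Theorem \ref{gauss} still applies, with weights $(1,2)$ and $\rho=2$.
\end{example}

\section{Discussion}
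Without non-degeneracy, the worst limiting tail error of the AJEL with $a_n=o_p(n)$ decreases like $1/z$ instead of $\bar\Phi(z)$. Higher degrees, more samples and unbalanced sample sizes do not change this rate or its leading constant.

The bounds hold for a fixed distribution, as does the Wilks theorem of Chen and Ning (2016). They cannot be uniform. For the mean of Bernoulli variables with success probability $o(1/n)$, all observations are zero with probability tending to one, and $W_n\to\infty$ if $a_n=o(n)$.

Theorem \ref{adjust} describes a limit of the method and is not a recommendation. Its proof shows that any level $a_n\sim cn$, $c<1$, that repairs Example \ref{coin} has $\Psi_c(7.9)\le q$. For a non-degenerate kernel it therefore accepts values 7.9 standard errors from the estimate.

We have not determined the exact worst tail error at a fixed $z$. Nor have we removed the factor two for the two-sided error beyond the case of Theorem \ref{two}. It would be interesting to know whether Example \ref{coin} is extremal in both problems for all large $z$.

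\section*{Appendix}
We first prove the Gaussian inequalities, then reduce the AJEL statistic to them. The symbol $\Rightarrow$ denotes convergence in distribution.

\begin{proof}[Proof of Theorem \ref{gauss}]
Let $\Lambda=\operatorname{diag}(w_1,\ldots,w_d)$. Functions are evaluated at $G$ unless another argument is shown. Since $f$ is not constant, $T=f/|\nabla f|$ is defined almost surely. The Hermite equation gives $\sum_lw_l(\partial_l^2-x_l\partial_l)f=-\rho f$. By Gaussian integration by parts,
\begin{equation}\label{ibp}
\rho\,\E(f\phi)=\E(\Lambda\nabla f\cdot\nabla\phi)
\end{equation}
for every smooth $\phi$ such that $\phi$ and $\nabla\phi$ grow at most polynomially.

Let $\eta$ be smooth and nondecreasing, zero on $(-\infty,z]$ and constant for large arguments. Put
\[
\zeta(t)=\int_0^t\frac{\eta'(s)}s\,ds,\qquad \zeta_\infty=\lim_{t\to\infty}\zeta(t)=\int_z^\infty\frac{\eta(t)}{t^2}\,dt .
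\]
For $\varepsilon>0$, let $R=(|\nabla f|^2+\varepsilon^2)^{1/2}$, $T_\varepsilon=f/R$ and $v=\zeta(T_\varepsilon)$. We have $|f|\ge z\varepsilon$ on the support of $\eta(T_\varepsilon)$, so $\phi=\eta(T_\varepsilon)/f$ is allowed in (\ref{ibp}). Since $\eta'(T_\varepsilon)/f=\zeta'(T_\varepsilon)/R$, we obtain
\begin{equation}\label{flux}
\E\left[\left(\rho+\frac{\Lambda\nabla f\cdot\nabla f}{f^2}\right)\eta(T_\varepsilon)\right]
=\E\left[\frac{\Lambda\nabla f\cdot\nabla v}{R}\right].
\end{equation}

Let $G'$ be a copy of $G$ and let $N$ be standard normal, with $G,G',N$ independent. Then
\[
\E\{G'\sgn(\nabla f\cdot G'+\varepsilon N)\mid G\}=\sqrt{2/\pi}\;\nabla f/R .
\]
So the right side of (\ref{flux}) equals $\sqrt{\pi/2}\,\E\{\sgn(\nabla f\cdot G'+\varepsilon N)\,\nabla v\cdot\Lambda G'\}$. For $u\in[0,2\pi]$, define
\[
X_l(u)=G_l\cos(w_lu)+G_l'\sin(w_lu),\qquad Y_l(u)=-G_l\sin(w_lu)+G_l'\cos(w_lu).
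\]
For each $u$ the pair $(X(u),Y(u))$ has the law of $(G,G')$, and $dX/du=\Lambda Y$. Put $Q(u)=\nabla f(X(u))\cdot Y(u)$. Averaging over $u$ gives
\begin{equation}\label{rot}
\E\left[\frac{\Lambda\nabla f\cdot\nabla v}{R}\right]=\frac{\E J_\varepsilon}{2\sqrt{2\pi}},\qquad
J_\varepsilon=\int_0^{2\pi}\sgn\{Q(u)+\varepsilon N\}\,\frac{d}{du}v(X(u))\,du .
\end{equation}

Every monomial $x^\alpha$ of $f$ has $\sum_lw_l\alpha_l\le\rho$. Hence $Q+\varepsilon N$ is a trigonometric polynomial of degree at most $\rho$. Almost surely it is not identically zero, and so it has at most $2\rho$ zeros on the circle. If it has none, then $J_\varepsilon=0$. Otherwise its zeros cut the circle into at most $2\rho$ arcs on which its sign is constant. Each arc contributes at most $\zeta_\infty$ to $J_\varepsilon$, because $0\le v\le\zeta_\infty$. Thus $J_\varepsilon\le2\rho\zeta_\infty$.

Now divide (\ref{flux}) by $\rho$, use $\Lambda\nabla f\cdot\nabla f\ge\rho\beta|\nabla f|^2$, and let $\varepsilon\to0$. Fatou's lemma gives
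\[
\E\{(1+\beta T^{-2})\,\eta(T)\}\le\frac1{\sqrt{2\pi}}\int_z^\infty\frac{\eta(t)}{t^2}\,dt .
\]
The function $I(t>z)\,t^2/(t^2+\beta)$ is nondecreasing and left-continuous, so it is an increasing limit of admissible functions $\eta$. Monotone convergence completes the proof.
\end{proof}

\begin{lemma}\label{quad}
If $f\ne0$ is a linear combination of the $H_\alpha$ with $|\alpha|=2$, then $P\{|f(G)|>z|\nabla f(G)|\}\le B_2(z)$ for every $z>0$.
\end{lemma}

\begin{proof}
Repeat the preceding proof with $w_l=1$ and $\rho=2$, replacing $\eta(t)$ by $\eta(|t|)$. Then $\zeta$ is odd and nondecreasing, vanishes on $[-z,z]$, and is bounded by $\zeta_\infty$ in absolute value. Identities (\ref{flux}) and (\ref{rot}) remain valid, and $J_\varepsilon\le8\zeta_\infty$.

Here $p(u)=f(X(u))$ has the form $A+B\cos2(u-u_0)$, with $B>0$ almost surely, and $Q=p'$. Put $\gamma(u)=|\nabla f(X(u))|$ and $u_1=u_0+\pi/2$. Both $p$ and $\gamma$ have period $\pi$. Define the event
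\[
\mathcal E=\{p(u_0)\ge z\gamma(u_0),\ \ p(u_1)\le-z\gamma(u_1)\}.
\]
For small $\varepsilon$, the function $Q+\varepsilon N$ has four simple zeros, which tend to the two maxima and the two minima of $p$. Then $J_\varepsilon$ is twice the sum of $v$ at the first two zeros minus twice its sum at the other two. Outside $\mathcal E$, either $v\le0$ near both maxima or $v\ge0$ near both minima, on neighborhoods that do not depend on $\varepsilon$. Hence $\limsup_{\varepsilon\to0}J_\varepsilon\le4\zeta_\infty(1+I_{\mathcal E})$. The reverse Fatou lemma and the last step of the preceding proof give
\[
P(|T|>z)\le\frac{1+P(\mathcal E)}{\sqrt{2\pi}}\int_z^\infty\frac{dt}{t^2+1/2}
=\frac{1+P(\mathcal E)}{\sqrt\pi}\arctan\frac1{z\sqrt2}.
\]

On $\mathcal E$ we have $\gamma(u_0)+\gamma(u_1)\le2B/z$. Since $\nabla f$ is linear,
\[
\gamma(u_0+s)\le\gamma(u_0)|\cos s|+\gamma(u_1)|\sin s|\le(2B/z)\max(|\cos s|,|\sin s|).
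\]
Also $|Q(u_0+s)|=4B|\sin s\cos s|$. Thus, on $\mathcal E$,
\[
|Q(u_0+s)|\ge2z\min(|\cos s|,|\sin s|)\,\gamma(u_0+s).
\]
The minimum is at least $\sin(\pi/5)$ on one fifth of the circle, and $2\sin(\pi/5)>1.175$. For each fixed $u$, the ratio $Q(u)/\gamma(u)$ is standard normal. Fubini's theorem therefore gives $P(\mathcal E)/5\le2\bar\Phi(1.175z)$.
\end{proof}

Next write $g_i=g_i(\theta_0)$ and define
\[
t_n=\frac{\sum_{i=1}^ng_i}{(\sum_{i=1}^ng_i^2)^{1/2}},\qquad
\mu_n=\frac{\max_{i\le n}|g_i|}{(\sum_{i=1}^ng_i^2)^{1/2}},
\]
with $0/0=0$. Note that $t_n$ has the sign of $U_n-\theta_0$. The following lemma adds the pseudo-values to the classical chaos limit, and its proof follows the finite-rank approximation of Rubin and Vitale (1980). We use the inequality of Carbery and Wright (2001): for a nonzero polynomial $p$ of degree at most $r$ in any dimension,
\begin{equation}\label{cw}
P\left[|p(G)|\le\varepsilon\{\E p(G)^2\}^{1/2}\right]\le C_0\,r\,\varepsilon^{1/r},
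\end{equation}
where $C_0$ is an absolute constant.

\begin{lemma}\label{limit}
Assume (C). Every sequence of sample sizes has a subsequence along which $\mu_n\to0$ in probability and $t_n\Rightarrow T$, where $0<|T|<\infty$ almost surely. The variable $T$ is a limit in distribution of ratios $f_L(G)/|\nabla f_L(G)|$, with each $f_L$ as in Theorem \ref{gauss}. If $k=1$ and the first nonzero Hoeffding component of $h-\theta_0$ has order $r$, one may take all weights equal to one and $\rho=r$.
\end{lemma}

\begin{proof}
\emph{Step 1: the leading components.} For a nonempty set $A$ of pooled indices, let its type $\nu=(\nu_1,\ldots,\nu_k)$ count its members in each sample. The Hoeffding decomposition is
\[
U_n-\theta_0=\sum_A\omega_Ah_A,\qquad\omega_A=\prod_j\binom{m_j}{\nu_j}\Big/\binom{n_j}{\nu_j},
\]
where the sum is over sets with $\nu_j\le m_j$, and $h_A$ is the completely degenerate component $h_\nu$ evaluated at $(Z_i)_{i\in A}$. The terms are orthogonal. Those of type $\nu$ have total variance of exact order $n^{-\nu}\|h_\nu\|^2$, where $n^{-\nu}=\prod_jn_j^{-\nu_j}$.

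Define $\kappa_n$ by $\kappa_n^{-2}=\max\{n^{-\nu}:h_\nu\ne0\}$, so that $\kappa_n\to\infty$. Pass to a subsequence on which $\kappa_n^2n^{-\nu}$ converges for every $\nu$ with $h_\nu\ne0$. Let $\mathcal D$ be the nonempty set of these types for which the limit is positive. For $\nu\in\mathcal D$,
\[
\sum_j\nu_j\,\frac{\ln n_j}{\ln\kappa_n^2}\to1 .
\]
Take limit points of the ratios for those $j$ that occur in some type in $\mathcal D$, and take zero for the other $j$. This gives a nonnegative solution of the system $\sum_j\nu_jx_j=1$, $\nu\in\mathcal D$. The system has integer coefficients, so it also has a nonnegative rational solution. Hence there are integers $\bar w_j\ge0$ and $\rho\ge1$ with
\begin{equation}\label{weights}
\sum_j\bar w_j\nu_j=\rho\qquad(\nu\in\mathcal D).
\end{equation}
If $k=1$, then $\mathcal D=\{r\}$ and we take $\bar w_1=1$, $\rho=r$.

Put $\Delta_i=U_n-U^{(-i)}$. For $i$ in sample $j$,
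\[
\Delta_i=\sum_{A\ni i}\omega_Ah_A-\sum_{A\not\ni i}\frac{\nu_j}{n_j-\nu_j}\,\omega_Ah_A .
\]
The squares of the second sums, added over $i$, have expectation $O(\kappa_n^{-2}\sum_jn_j^{-1})=o(\kappa_n^{-2})$. Restricting now to sets with type in $\mathcal D$, define
\[
S_n=\kappa_n\sum_A\omega_Ah_A,\qquad S_{ni}=\kappa_n\sum_{A\ni i}\omega_Ah_A .
\]
Orthogonality gives
\begin{equation}\label{negl}
\E\{\kappa_n(U_n-\theta_0)-S_n\}^2+\sum_i\E(\kappa_n\Delta_i-S_{ni})^2\to0 .
\end{equation}
The variables $S_n$ and $S_{ni}$ are linear in $(h_\nu)_{\nu\in\mathcal D}$. For a constant $C$ that does not depend on these components, and all large $n$,
\begin{equation}\label{norm}
C^{-1}\sum_{\nu\in\mathcal D}\|h_\nu\|^2\le\E S_n^2\le\E S_n^2+\sum_i\E S_{ni}^2\le C\sum_{\nu\in\mathcal D}\|h_\nu\|^2 .
\end{equation}

\emph{Step 2: finite rank.} Suppose that the $h_\nu$, $\nu\in\mathcal D$, are linear combinations of products of finitely many centered orthonormal functions $\psi_{j1},\psi_{j2},\ldots$ in $L^2(F_j)$. Let $y_i$ be a vector with one block for each sample. For $i$ in sample $j$, its $j$th block is $n_j^{-1/2}(\psi_{j1}(Z_i),\psi_{j2}(Z_i),\ldots)$ and its other blocks are zero. Then
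\[
G_n=\sum_iy_i\Rightarrow G,\qquad\sum_iy_iy_i^{\top}=I+o_p(1),\qquad\max_i|y_i|=o_p(1).
\]
Define $K_\alpha$ by $\prod_i(1+x\cdot y_i)=\sum_\alpha K_\alpha x^\alpha/\alpha!$, and define $K_\alpha^{(-i)}$ by omitting the $i$th factor. Take logarithms as formal power series in $x$. The terms of degree at least three are $o_p(1)$, so the coefficients differ by $o_p(1)$ from those of $\exp(x\cdot G_n-|x|^2/2)$. That is,
\[
K_\alpha=H_\alpha(G_n)+o_p(1),\qquad\max_i|K_\alpha^{(-i)}-H_\alpha(G_n)|=o_p(1).
\]

We can write $S_n=\sum_\alpha b_{n\alpha}K_\alpha$. The sum is over the $\alpha$ whose block sums form a type in $\mathcal D$, and the nonrandom coefficients $b_{n\alpha}$ converge to limits $b_\alpha$. Put $f=\sum_\alpha b_\alpha H_\alpha$. By (\ref{weights}), it has the form in Theorem \ref{gauss}, with weight $\bar w_j$ on block $j$. Writing $1_l$ for the $l$th unit multi-index, we have
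\[
S_{ni}=\sum_\alpha b_{n\alpha}\left(K_\alpha-K_\alpha^{(-i)}\right)=\sum_\alpha b_{n\alpha}\sum_l\alpha_l\,y_{il}K_{\alpha-1_l}^{(-i)},
\qquad\partial_lH_\alpha=\alpha_lH_{\alpha-1_l}.
\]
Hence $S_n=f(G_n)+o_p(1)$ and $S_{ni}=y_i\cdot\{\nabla f(G_n)+o_p(1)\}$, uniformly in $i$. It follows that
\begin{equation}\label{joint}
\left(S_n,\ \Big(\sum_iS_{ni}^2\Big)^{1/2},\ \max_i|S_{ni}|\right)\Rightarrow\big(f(G),\ |\nabla f(G)|,\ 0\big).
\end{equation}
The $K_\alpha$ are orthogonal and $\E K_\alpha^2\to\alpha!$, so $\E f^2=\lim\E S_n^2$. Moreover $\E f^2\le\E|\nabla f|^2\le(\sum_jm_j)\E f^2$.

\emph{Step 3: general kernels.} Choose centered orthonormal sequences $(\psi_{jl})_l$ such that every $h_\nu$ lies in the closed span of their products. Project the $h_\nu$ on the products of the first $L$ functions of each sequence, and let $f_L$ be the resulting polynomial. Regard all the $f_L$ as functions of one standard normal sequence $G$. By (\ref{norm}) and the end of Step 2, $(f_L(G),|\nabla f_L(G)|)$ converges in $L^2$ to a pair $(\xi,\gamma)$ with $\E\gamma^2\ge\E\xi^2>0$. Applying (\ref{cw}) to $f_L$ and $|\nabla f_L|^2$ shows that $\xi\ne0$ and $\gamma>0$ almost surely. By (\ref{norm}), the projection changes the left side of (\ref{joint}) by an amount that tends to zero in $L^2$ as $L\to\infty$, uniformly in large $n$. So (\ref{joint}) holds for the original kernel, with limit $(\xi,\gamma,0)$.

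Finally, $g_i=U_n-\theta_0+(n-1)\Delta_i$ and $\sum_i\Delta_i=0$. Therefore
\[
\sum_{i=1}^ng_i=n(U_n-\theta_0),\qquad\sum_{i=1}^ng_i^2=n(U_n-\theta_0)^2+(n-1)^2\sum_{i=1}^n\Delta_i^2 .
\]
Together with (\ref{negl}), this gives $t_n\Rightarrow T=\xi/\gamma$ and $\mu_n=o_p(1)$.
\end{proof}

\begin{lemma}\label{lik}
For fixed data, $W_n$ is nonincreasing in $a_n\in[0,n]$. If $a_n/n\to c\in[0,1)$ in probability, then $(t_n,W_n)\Rightarrow(T,\Psi_c(T))$ along any subsequence as in Lemma \ref{limit}.
\end{lemma}

\begin{proof}
If $U_n=\theta$, then $W_n(\theta)=0$. Otherwise, write the Lagrange multiplier as $s/\{n(U_n-\theta)\}$. The usual dual form of EL (Owen, 2001) becomes $W_n(\theta)=\sup_sD_n(s)$, where
\begin{equation}\label{dual}
D_n(s)=2\sum_{i=1}^n\ln\left\{1+\frac{s\,g_i(\theta)}{n(U_n-\theta)}\right\}+2\ln\left(1-\frac{a_ns}n\right)
\end{equation}
and $\ln x=-\infty$ for $x\le0$. The function $D_n$ is concave and $D_n'(0)=2(1-a_n/n)$. When $a_n\le n$, the supremum may thus be restricted to $s\ge0$, where $D_n(s)$ is nonincreasing in $a_n$.

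Now let $\theta=\theta_0$ and $x_i=g_i/\{n(U_n-\theta_0)\}$. Then $\sum_ix_i=1$, $\sum_ix_i^2=t_n^{-2}$ and $\max_i|x_i|=\mu_n/|t_n|$. Along any deterministic sequence with $t_n\to t\ne0$, $\mu_n\to0$ and $a_n/n\to c$, Taylor's formula gives
\[
D_n(s)\to2s-s^2/t^2+2\ln(1-cs),
\]
locally uniformly on $\{s:cs<1\}$. The limit is strictly concave and has an interior maximum. By concavity, the suprema converge to $\Psi_c(t)$. The extended continuous mapping theorem finishes the proof.
\end{proof}

Let $T$ be as in Lemma \ref{limit}. For $0<z'<z$, the portmanteau theorem gives
\[
P(T\ge z)\le P(T>z')\le\liminf_LP(f_L>z'|\nabla f_L|).
\]
Apply Theorem \ref{gauss} to $f_L$, and likewise to $-f_L$, and let $z'\uparrow z$. We obtain
\begin{equation}\label{Tbound}
P(T\ge z)\le\frac1{z\sqrt{2\pi}},\qquad P(T\le-z)\le\frac1{z\sqrt{2\pi}}.
\end{equation}
Under the assumptions of Theorem \ref{two}, the same argument with Lemma \ref{quad} gives $P(|T|\ge z)\le B_2(z)$.

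\begin{proof}[Proof of Theorems \ref{main} and \ref{two}]
By the monotonicity in Lemma \ref{lik}, it suffices to prove the upper bounds for $a_n=0$. Choose a subsequence on which the error in question tends to its upper limit, and then a further subsequence as in Lemma \ref{limit}. Along it, $(t_n,W_n)\Rightarrow(T,T^2)$. The limits of $e_n^+(z)$, $e_n^-(z)$ and their sum are therefore at most $P(T\ge z)$, $P(T\le-z)$ and $P(|T|\ge z)$, respectively. The bounds just proved give Theorem \ref{main}(a) and Theorem \ref{two}.

In Example \ref{coin}, Step 2 of Lemma \ref{limit} applies with the single function $\psi$. Every subsequential limit of $t_n$ is thus $(1-N^2)/(2|N|)$, which has a continuous law. Lemma \ref{lik} with $c=0$ and (\ref{tails}) give the limit in Theorem \ref{main}(b). Its expansion follows from Taylor's formula.
\end{proof}

\begin{proof}[Proof of Theorem \ref{adjust}]
(a) Pass to subsequences as above. Since $\Psi_c(t)$ is strictly increasing in $|t|$ and $\Psi_c(z)\le q$,
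\[
\limsup P(W_n>q)\le P\{\Psi_c(T)\ge q\}\le P(|T|\ge z).
\]
Now apply (\ref{Tbound}).

(b) For $x_0>0$, use $\ln x\le\ln x_0+x/x_0-1$ and maximize the resulting quadratic in $s$. This gives
\[
\Psi_c(z)\le z^2(1-c/x_0)^2+2(\ln x_0+1/x_0-1).
\]
With $c=0.226$, $z=16$ and $x_0=0.229$, the right side is less than $3.83<q$. Since $2/(16\sqrt{2\pi})<0.05$, part (a) gives the coverage. For boundedness, take $s=3.4$ in (\ref{dual}) and let $|\theta|\to\infty$. If $n\ge400$, then
\[
\liminf_{|\theta|\to\infty}W_n(\theta)\ge2s-\frac{s^2}n+2\ln(1-0.226s)>3.845>q .
\]

(c) By monotonicity we may take $a_n=0.22n$. The choice $s=3.5$ shows that $\Psi_{0.22}(7.9)>3.86>q$. By Lemma \ref{lik} and (\ref{tails}),
\[
\liminf P(W_n>q)\ge P(T>7.9)=2\Phi\left(\sqrt{63.41}-7.9\right)-1>0.0502 .\qedhere
\]
\end{proof}

\end{document}
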